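# Domain adaptation by optimal transport is easier than estimating the transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unsupervised domain adaptation when the target domain is the image of the source domain under an unknown, non-linear optimal transport map. Without a structural assumption on this map, the available guarantees require a number of samples exponential in the dimension $d$. We assume that the two feature distributions are log-concave with bounded condition number, and we assume nothing on the source labels. We show that $\exp(O(\varepsilon^{-2}\log^3(d/\varepsilon)))$ samples suffice to predict on the target within $\varepsilon$ of the best 1-Lipschitz predictor. The exponent is optimal up to the logarithmic factor, while estimating the map to constant accuracy requires $\exp(\Omega(d^{1/4}))$ samples. The proof rests on a dimension-free inequality: seen through any Lipschitz function, optimal transport almost commutes with the addition of Gaussian noise.

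## 1 Introduction

A predictor is often needed on a population other than the one for which labels were collected. In unsupervised domain adaptation (DA), the learner receives labeled points from a source domain and unlabeled points from a target domain. Some assumption must link the two. Covariate shift is one choice, and it can require a very large sample even for simple hypothesis classes [3]. Another choice is that optimal transport (OT) describes how the features have moved [1, 2].

Guarantees for OT-based adaptation are of two kinds. *i)* General results bound a Wasserstein distance or the error of the whole map [1, 4, 5, 6]. At fixed smoothness their rates are $n^{-O(1/d)}$, so they say nothing until $n$ is exponential in $d$. *ii)* Faster rates hold when the map is affine [7], when its potential lies in a known small class [8], or when the shift is an entropic coupling with fixed regularization [9].

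When they introduced joint distribution optimal transport (JDOT), Courty, Flamary, Habrard and Rakotomamonjy [1] argued that one should not have to learn a complicated map in order to obtain a single prediction function. They also asked for guarantees that reflect the complexity of the hypothesis class. Their bound does not settle the matter, since it contains an empirical Wasserstein distance. This leaves a basic question. *Is the transported predictor statistically easier to learn than the transport?*

**Contributions and outline.** We give a positive answer for well-conditioned log-concave features, with both distributions unknown. Section 2 describes the model and a smoothed transport map. Section 3 shows that a quasi-polynomial number of unlabeled points yields one alignment that is accurate for all Lipschitz predictors at once. To our knowledge, this is the first subexponential guarantee for OT-based adaptation with no parametric or low-dimensional structure on the map. The main new ingredient is Theorem 3.2. Section 4 gives the learning procedure and Section 5 the lower bounds. All proofs are in the appendix.

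## 2 Optimal transport between smoothed domains

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma_d$ for the standard Gaussian measure, and $W_2$ for the quadratic Wasserstein distance. The vectors $Z,Z'$ are standard Gaussian and independent of everything else. The letters $c,C$ denote positive universal constants.

### 2.1 Optimal transport shift

Fix $\kappa\ge1$. Let $\mathcal C$ be the set of probability densities $e^{-V}$ on $\mathbb R^d$ with $V\in C^2$ and
$$I\preceq\nabla^2V\preceq\kappa I .$$
Between two such measures there is a unique transport map that is optimal for the squared Euclidean cost. This is the Brenier map $T=\nabla\varphi$, with $\varphi$ convex.

**Definition (Transport shift).** Two joint distributions $\mathcal P_S,\mathcal P_T$ of features and labels form a transport shift if their feature marginals $\mu,\nu$ belong to $\mathcal C$ and
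$$(X,y)\sim\mathcal P_S\quad\Longrightarrow\quad(T(X),y)\sim\mathcal P_T,$$
where $T$ is the Brenier map from $\mu$ to $\nu$.

The learner knows only $\kappa$. The conditional law of $y$ given $X$ is arbitrary. In general the marginal and the conditional distributions both differ between the domains.

### 2.2 The smoothed transport map

For a measure $\rho$, let $\rho_s=\rho*\mathcal N(0,sI)$. Let $T_s$ be the Brenier map from $\mu_s$ to $\nu_s$. A source point $X$ can be turned into a noisy target point in two ways:
$$T(X)+\sqrt s\,Z'\qquad\text{and}\qquad T_s(X+\sqrt s\,Z).\tag{1}$$
Both have law $\nu_s$. The first carries the correct label but involves $T$. The second involves only the smoothed marginals, which are much easier to estimate. We will train on the second and predict on the first.

**Choice of $s$.** The two points in (1) are at squared distance at least $sd$ on average. Making them close would force $s\ll1/d$, which is too little noise to help estimation. We take $s$ independent of $d$. The points are then far apart, but we will see that each Lipschitz function takes nearly the same value on them.

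**Relation to JDOT.** We keep the step of JDOT that fits a predictor to labels propagated through a coupling. The coupling, however, is computed between estimates of $\mu_s$ and $\nu_s$, and it does not involve the labels. Appendix A shows what goes wrong with the optimal matching of the raw features.

**Relation to stability results for OT.** The usual estimates bound the $L^2$ distance between two maps by $W_2$ distances between their marginals [4, 5]. For (1) they lose a power of $d$. We instead linearize the map along a path of marginals, as in [12], using the heat flow of [13]. We work in Calabi's Hessian metric, whose Bakry–Émery tensor was computed by Kolesnikov [11]. What we add is that, in this metric, the Hodge Laplacian on 2-forms satisfies a maximum principle in *operator norm*.

## 3 Bounds on the Target Error

Let $\mathcal H_L$ be the class of $L$-Lipschitz functions from $\mathbb R^d$ to $[0,1]$. We assume that the loss $\mathcal L(y,\cdot):[0,1]\to[0,1]$ is convex and 1-Lipschitz, and we set $\mathrm{err}_T(f)=\mathbb E_{(x,y)\sim\mathcal P_T}\mathcal L(y,f(x))$. For $\varepsilon\in(0,1/2)$ and a large enough universal constant $C$, let
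$$N(\varepsilon)=\exp\!\Big(C\,\kappa^{9/2}\,\varepsilon^{-2}\log^3(d/\varepsilon)\Big).$$

**Theorem 3.1.** *Let $L\ge1$ and $\varepsilon\in(0,1/2)$. There is a learning procedure with the following property. For every transport shift, given $N(\varepsilon/L)$ labeled source points and as many unlabeled target points, it returns $\hat f\in\mathcal H_L$ such that, with probability at least $1-\varepsilon$,*
$$\mathrm{err}_T(\hat f)\le\inf_{f\in\mathcal H_L}\mathrm{err}_T(f)+\varepsilon .$$

The bound contains no divergence between the domains and no joint error term. The domains may be far apart, and no predictor has to be good on both. For comparison, *supervised* regression of a 1-Lipschitz function under $\gamma_d$, to $L^2$ error $\varepsilon$ in high dimension, already takes $d^{\Theta(1/\varepsilon^2)}$ samples [10].

The theorem rests on the following property of Brenier maps.

**Theorem 3.2 (Noise almost commutes with transport).** *Let $\mu,\nu\in\mathcal C$, $X\sim\mu$ and $0<s\le1/\kappa$. In every dimension, and for every 1-Lipschitz $h:\mathbb R^d\to\mathbb R$,*
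$$\mathbb E\,\big|h\big(T_s(X+\sqrt sZ)\big)-h\big(T(X)+\sqrt sZ'\big)\big|^2\le18\,\kappa^{5/2}s .$$

The order in $s$ is optimal, since a coordinate function $h$ gives at least $s$. Replacing $T_s$ by an estimate gives an alignment that does not depend on the task.

**Theorem 3.3.** *Let $\varepsilon\in(0,1/2)$ and $s=\varepsilon^2/(72\kappa^{5/2})$. From $N(\varepsilon)$ unlabeled points of each of $\mu,\nu\in\mathcal C$, one can construct a map $\hat T$ such that, with probability at least $1-\varepsilon$,*
$$\sup_{h\ 1\text{-Lipschitz}}\ \mathbb E_{X,Z,Z'}\big|h\big(\hat T(X+\sqrt sZ)\big)-h\big(T(X)+\sqrt sZ'\big)\big|^2\le\varepsilon^2 .$$

In particular, Jensen's inequality shows that $\bar T(x)=\mathbb E_Z\hat T(x+\sqrt sZ)$ estimates every one-dimensional projection of the Brenier map:
$$\sup_{|v|=1}\int\langle v,\bar T-T\rangle^2\,d\mu\le\varepsilon^2.\tag{2}$$

For linear classifiers, the number of *labels* needed is the same as without any shift.

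**Corollary 3.4.** *Consider a transport shift with binary labels and the 0–1 loss. From $N(c\,\varepsilon^{3/2}/\sqrt\kappa)$ unlabeled points of each domain and $C(d+\log(1/\varepsilon))/\varepsilon^2$ labeled source points, one can find a halfspace whose target error is, with probability at least $1-\varepsilon$, within $\varepsilon$ of that of the best halfspace.*

## 4 Learning with Smoothed OT

The procedure has three steps. Its parameters are fixed in Appendix E.

**Estimating the smoothed marginals.** We select $\hat\mu,\hat\nu\in\mathcal C$ by the following auxiliary result, and let $\hat T$ be the Brenier map from $\hat\mu_s$ to $\hat\nu_s$.

**Proposition 4.1.** *Let $s\in(0,1]$, $\eta\in(0,1/2)$ and $\ell=\kappa+\log(d/(s\eta))$. From $\exp(Cs^{-1}\ell^2\log(d+1))$ points of $\rho\in\mathcal C$, one can select $\hat\rho\in\mathcal C$ such that $W_2(\hat\rho_s,\rho_s)\le\eta$ with probability at least $1-\eta$.*

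The proof controls the score at successive noise levels. Gatmiry, Kelner and Lee [14] used this idea to learn Gaussian mixtures with quasi-polynomial complexity.

**Fitting the transported labels.** We take a finite net $\mathcal G$ of $\mathcal H_L$ in $L^2(\hat\nu_s)$. With fresh labeled source points $(X_i,y_i)$ and independent Gaussian noises $Z_i$, we solve
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal G}\ \sum_i\mathcal L\big(y_i,\,h(\hat T(X_i+\sqrt sZ_i))\big).\tag{3}$$

**Predicting on the target.** We return $\hat f(x)=\mathbb E_Z\,\hat h(x+\sqrt sZ)$.

## 5 Lower bounds

Two hypercube constructions of the usual kind put these results in context.

**Proposition 5.1.** *Let $\kappa=2$ and $2\le n\le e^{cd}$. Consider procedures that receive $n$ labeled source points and $n$ unlabeled target points.*

*(a) For every procedure $\hat f$ there is a transport shift for which, with the absolute loss, $\inf_{\mathcal H_1}\mathrm{err}_T=0$ and $\mathbb E\,\mathrm{err}_T(\hat f)\ge c/\sqrt{\log n}$.*

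*(b) For every estimator $\tilde T$ there is a transport shift for which $\mathbb E\int|\tilde T-T|^2d\mu\ge c\,d/\log^4n$.*

By (a), the factor $\varepsilon^{-2}$ in $\log N(\varepsilon)$ is necessary once $d\ge C\varepsilon^{-2}$. This holds even when there is no shift. By (b), estimating the map to constant accuracy takes $\exp(\Omega(d^{1/4}))$ points. For fixed $\varepsilon$ and $n=N(\varepsilon)$, every estimator of $T$ therefore has worst-case squared error at least $d/\mathrm{polylog}(d)$. At the same sample size, every 1-Lipschitz task is solved to accuracy $\varepsilon$.

## 6 Discussion and conclusion

For well-conditioned log-concave features, the intuition behind JDOT is correct. A predictor can be carried across an unknown optimal transport with far fewer samples than the transport itself requires.

The result has three limitations. It concerns sample size only, and we make no claim on running time. It does not analyze the empirical JDOT minimizer. Finally, log-concavity excludes well-separated clusters, and our maximum principle uses it directly. We also leave open whether $\log^3d$ can be replaced by $\log d$, which would match the supervised rate.

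# Appendix

The results taken from the literature are stated in Appendix G as (F1)–(F7).

## A Illustration on a Gaussian example

Let $\mu=\nu=\gamma_d$, so that $T$ is the identity. Let $\pi$ be the optimal matching between independent samples $(X_i)$ and $(U_j)$ of size $n$. By rotation invariance, for every unit vector $v$,
$$\mathbb E\,\langle v,X_1\rangle\langle v,U_{\pi(1)}\rangle=\tfrac1d\,\mathbb E\langle X_1,U_{\pi(1)}\rangle\le\tfrac1d\,\mathbb E\max_j\langle X_1,U_j\rangle\le\sqrt{2\log(n)/d}.$$
Unless $n$ is exponential in $d$, a linear label propagated by $\pi$ is thus almost uncorrelated with the correct one.

## B Three preliminary lemmas

**Lemma B.1.** *Let $X\sim\rho\in\mathcal C$ and $t>0$. Write $X_t=X+\sqrt tZ$, $\rho_t=e^{-V_t}$ and $M_t(u)=\mathbb E[X\mid X_t=u]$.*

*(i) $\nabla V_t(u)=(u-M_t(u))/t$ and $\frac1{1+t}I\preceq\nabla^2V_t\preceq\frac\kappa{1+\kappa t}I$.*

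*(ii) If $f$ is $L$-Lipschitz, then so is $m(u)=\mathbb E[f(X)\mid X_t=u]$, and $\mathbb E|m(X_t)-f(X)|^2\le tL^2$.*

*(iii) For $j\ge1$, $|\nabla^jM_t|\le\sqrt d\;j!\,(t(1+t))^{-j/2}$ everywhere.*

**Proof.** The law of $X$ given $X_t=u$ has a potential with Hessian between $(1+1/t)I$ and $(\kappa+1/t)I$. By (F2), its Poincaré constant is at most $\sigma^2=t/(1+t)$, and its covariance $\Sigma$ lies between $\frac t{1+\kappa t}I$ and $\sigma^2I$. Differentiating under the integral gives the formula for $\nabla V_t$, as well as
$$\nabla^2V_t=I/t-\Sigma/t^2,\qquad\nabla m=\mathrm{Cov}(f(X),X\mid X_t=u)/t.$$
This proves (i) and (ii).

For (iii) we iterate the Poincaré inequality on Appell polynomials; see [16] for a similar argument. All expectations are now conditional on $X_t=u$. Define symmetric tensors $Q_j(x)$ by
$$e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,X\rangle}=\sum_{j\ge0}\langle Q_j(x),\theta^{\otimes j}\rangle/j!.$$
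For $j\ge1$ and a symmetric $j$-tensor $S$, the polynomial $\langle Q_j,S\rangle$ has mean zero, and its $k$-th partial derivative is $j\langle Q_{j-1},S(e_k,\cdot)\rangle$. By induction,
$$\mathbb E\langle Q_j(X),S\rangle^2\le\sigma^{2j}(j!)^2|S|^2.$$
Replacing $u$ by $u+t\theta$ tilts the conditional law by $e^{\langle\theta,x\rangle}$. Hence $t^j\nabla^j\langle e_i,M_t\rangle=\mathbb E[\langle e_i,X\rangle Q_j(X)]$. By Cauchy–Schwarz this tensor has norm at most $\sigma^{j+1}j!$. Summing the squares over $i$ and using $\sigma\le1$ gives (iii). $\square$

By (i) and (F1), the maps $T_t$ and $T_t^{-1}$ are $\sqrt\kappa$-Lipschitz for all $t\ge0$. The next lemma is the standard stability bound [4, 5].

**Lemma B.2.** *Let $T=\nabla\varphi$ be the Brenier map from $\mu$ to $\nu$, with $T$ and $T^{-1}$ both $\sqrt\kappa$-Lipschitz. Let $T'$ be the Brenier map from $\mu'$ to $\nu'$. Then*
$$\|T'-T\|_{L^2(\mu')}\le\kappa\big(W_2(\mu,\mu')+W_2(\nu,\nu')\big).$$

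**Proof.** The function $D(x,u)=\varphi(x)+\varphi^*(u)-\langle x,u\rangle$ lies between $\frac1{2\sqrt\kappa}|u-T(x)|^2$ and $\frac{\sqrt\kappa}2|u-T(x)|^2$. The coupling induced by $T'$ minimizes $\int D$ among couplings of $\mu'$ and $\nu'$. Therefore $\|T'-T\|_{L^2(\mu')}\le\sqrt\kappa\,W_2(T_\#\mu',\nu')$. Finally, $W_2(T_\#\mu',\nu')\le\sqrt\kappa\,W_2(\mu',\mu)+W_2(\nu,\nu')$. $\square$

The last lemma is a form of the spectral comparison of [15].

**Lemma B.3.** *Let $\rho\in\mathcal C$, $t\ge0$, and let $k\ge1$ be an integer. There is a linear map $\Lambda$ of norm at most one from $L^2(\rho_t)$ to a Euclidean space of dimension at most $(d+1)^{k-1}$ such that, for Lipschitz $f$,*
$$\|f\|_{L^2(\rho_t)}^2\le|\Lambda f|^2+\tfrac{1+t}k\,\|\nabla f\|_{L^2(\rho_t)}^2 .$$

**Proof.** The Brenier map $\Psi$ from $\gamma_d$ to $\rho_t$ is $\sqrt{1+t}$-Lipschitz by (F1). Let $\Lambda f$ list the Hermite coefficients of $f\circ\Psi$ of degree less than $k$. The squares of the remaining coefficients sum to at most $k^{-1}\int|\nabla(f\circ\Psi)|^2d\gamma_d$. $\square$

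## C Proof of Theorem 3.2

### C.1 A maximum principle for 2-forms

Let $\mu=e^{-V}$ and $\nu=e^{-W}$, where $V,W$ are smooth with Hessians between $aI$ and $bI$, and $a>0$. Let $T=\nabla\varphi$ be the Brenier map and $A=\nabla^2\varphi$. By (F1), $A$ defines a smooth Riemannian metric $g$ on $\mathbb R^d$, uniformly equivalent to the Euclidean one. For 1-forms, $\langle\xi,\xi'\rangle_g=\xi^\top A^{-1}\xi'$.

A 2-form is an antisymmetric matrix field $\omega$. We measure it in the operator norm
$$\|\omega\|_g=\max_{|v|_g=|w|_g=1}\omega(v,w)=\|A^{-1/2}\omega A^{-1/2}\|_{\rm op}.$$
Let $\mathrm d$ be the exterior derivative, $\mathrm d^*$ its formal adjoint for the metric $g$ and the measure $\mu$, and $\Box=\mathrm d\mathrm d^*+\mathrm d^*\mathrm d$.

**Lemma C.1.** *Let $\xi$ be a 1-form in $L^2(\mu)$ such that $\int\langle\xi,\mathrm dp\rangle_g\,d\mu=0$ for all $p\in C_c^\infty$. Suppose that $\omega=\mathrm d\xi$, taken in the sense of distributions, is smooth with $\|\omega\|_g\le K$ everywhere. Then for all $f,p\in C_c^\infty$,*
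$$\Big|\int f\,\langle\xi,\mathrm dp\rangle_g\,d\mu\Big|\le\frac K{2a}\int|\mathrm df|_g\,|\mathrm dp|_g\,d\mu .$$

**Proof.** *Step 1: the curvature term.* At a given point, use the $g$-orthonormal frame $(A^{-1/2}e_i)$. Let $\Phi_{mij}$ be the components of the Euclidean third derivative of $\varphi$ in this frame, and let $\Phi_m$ be the symmetric matrix $(\Phi_{mij})_{ij}$. By (F4), the Bakry–Émery tensor is $P+\frac14\sum_m\Phi_m^2$, where
$$P=\tfrac12\big(A^{-1/2}\,\nabla^2V\,A^{-1/2}+A^{1/2}(\nabla^2W\circ T)A^{1/2}\big)\succeq\tfrac a2(A^{-1}+A)\succeq aI.$$
For an antisymmetric matrix $\Omega$, the formula for the curvature tensor in (F4) gives
$$-\sum_{k,l}R_{ijkl}\Omega_{kl}=\tfrac14\sum_m\big((\Phi_m\Omega\Phi_m)_{ij}-(\Phi_m\Omega\Phi_m)_{ji}\big)=\tfrac12\sum_m(\Phi_m\Omega\Phi_m)_{ij}.$$
The Weitzenböck formula (F3) thus reads $\Box\Omega=D^*D\Omega+\mathcal W\Omega$, where $D$ is the Levi-Civita connection and
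$$\mathcal W\Omega=P\Omega+\Omega P+\tfrac14\sum_m\big(\Phi_m^2\Omega+2\Phi_m\Omega\Phi_m+\Omega\Phi_m^2\big).\tag{4}$$
Each term of the sum is the square of the symmetric operator $\Omega\mapsto\Phi_m\Omega+\Omega\Phi_m$. So $\mathcal W$ is positive for the Hilbert–Schmidt product.

We need a second form of positivity. Let $\lambda=\|\Omega\|_{\rm op}$, and let $v,w$ be unit vectors with $v^\top\Omega w=\lambda$. Then $\Omega w=\lambda v$ and $\Omega^\top v=\lambda w$. Also $(\Phi_mv)^\top\Omega\,(\Phi_mw)\ge-\lambda|\Phi_mv||\Phi_mw|$. Hence
$$v^\top(\mathcal W\Omega)w\ \ge\ 2a\lambda+\tfrac\lambda4\sum_m\big(|\Phi_mv|-|\Phi_mw|\big)^2\ \ge\ 2a\lambda.\tag{5}$$
Note that (5) requires no bound on the third derivatives of $\varphi$.

*Step 2: a bounded solution of $\Box\Omega=\omega$.* On the Euclidean ball of radius $r$, solve $\Box\Omega_r=\omega$ with all components of $\Omega_r$ vanishing on the boundary. This system is strongly elliptic, and it is coercive because $\mathcal W$ is positive. By Lax–Milgram and elliptic regularity, it has a solution that is smooth up to the boundary.

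Suppose that $\lambda=\max\|\Omega_r\|_g$ is positive. It is attained at an interior point $x_0$, with unit vectors $v,w$. Extend $v,w$ by parallel transport along the geodesics issued from $x_0$. They remain unit vectors. At $x_0$, their first covariant derivatives and the traces of their second covariant derivatives vanish. The scalar function $\Omega_r(v,w)$ has a local maximum at $x_0$, so $(D^*D\Omega_r)(v,w)\ge0$ there. By (5),
$$2a\lambda\le\omega(v,w)\le K.$$
This bound does not depend on $r$. By interior elliptic estimates, a subsequence of $\Omega_r$ converges locally smoothly to a 2-form $\Omega$ on $\mathbb R^d$ with
$$\Box\Omega=\omega,\qquad\|\Omega\|_g\le K/(2a).$$

*Step 3: $\xi=\mathrm d^*\Omega$.* Take cutoffs $\chi\in C_c^\infty$ increasing to 1 with $\sup|\mathrm d\chi|_g\to0$. Pairing the equation with $\chi^2\Omega$ gives
$$\int\chi^2\big(|\mathrm d\Omega|_g^2+|\mathrm d^*\Omega|_g^2\big)d\mu\le\int|\omega|_g|\Omega|_g\,d\mu+2\int\chi\,|\mathrm d\chi|_g|\Omega|_g\big(|\mathrm d\Omega|_g+|\mathrm d^*\Omega|_g\big)d\mu.$$
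Since $\omega$ and $\Omega$ are bounded, $\mathrm d\Omega$ and $\mathrm d^*\Omega$ belong to $L^2(\mu)$.

Let $\Theta=\mathrm d^*\mathrm d\Omega=\omega-\mathrm d\mathrm d^*\Omega$. Then $\mathrm d\Theta=0$, so
$$\|\chi\Theta\|_{L^2}^2=\int\langle2\chi\,\mathrm d\chi\wedge\Theta,\mathrm d\Omega\rangle_g\,d\mu\le2\sup|\mathrm d\chi|_g\,\|\chi\Theta\|_{L^2}\|\mathrm d\Omega\|_{L^2}.$$
Letting $\chi\to1$ gives $\Theta=0$. Thus $\xi-\mathrm d^*\Omega$ is a closed 1-form in $L^2(\mu)$, and it equals $\mathrm du$ for some $u\in H^1_{\rm loc}$. It is orthogonal to $\mathrm dp$ for every $p\in C_c^\infty$. By truncating, cutting off and mollifying $u$, it is also an $L^2(\mu)$ limit of such forms. So it vanishes.

Finally,
$$\int\langle f\,\mathrm dp,\xi\rangle_g\,d\mu=\int\langle\mathrm df\wedge\mathrm dp,\Omega\rangle_g\,d\mu,$$
and the last integrand is at most $\|\Omega\|_g|\mathrm df|_g|\mathrm dp|_g$ in absolute value. $\square$

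### C.2 Reduction to smooth data, and the heat flows

Replace $\mu$ by the law of $X^{(r)}=(X+\sqrt rZ'')/\sqrt{1+r}$, with $Z''$ a further independent Gaussian vector, and do the same for $\nu$. By Lemma B.1(i), the new measures belong to $\mathcal C$. As $r\to0$, Lemma B.2 and the Lipschitz bounds show that the two corresponding vectors in (1) converge in $L^2$ to the original ones.

We may therefore assume that $\mu_t=e^{-V_t}$ and $\nu_t=e^{-W_t}$, with $V_t,W_t$ smooth in $(t,x)\in[0,s]\times\mathbb R^d$. By truncation, cutoff and mollification, we may also assume $h\in C_c^\infty$.

Define smooth flows, starting at the identity, by
$$\partial_tF_t=\tfrac12\nabla V_t\circ F_t,\qquad\partial_tG_t=\tfrac12\nabla W_t\circ G_t .$$
The heat equations for $\mu_t$ and $\nu_t$ are the continuity equations of these velocity fields. So $(F_t)_\#\mu=\mu_t$ and $(G_t)_\#\nu=\nu_t$. By Lemma B.1(i) and Grönwall's lemma, for $0\le t\le s$ the map $F_t^{-1}$ is 1-Lipschitz, and $F_s\circ F_t^{-1}$ has Lipschitz constant at most $\sqrt{1+\kappa s}\le\sqrt2$. The same holds for $G$.

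**Lemma C.2.** *For $u\in C_c^\infty$,*
$$\mathbb E|u(X+\sqrt sZ)-u(F_s(X))|^2\le2s\,\mathrm{Lip}(u)^2.$$
*The same holds for $\nu$ and $G_s$.*

**Proof.** Let $u_t=u\circ F_s\circ F_t^{-1}$. Then $\partial_tu_t=-\frac12\nabla V_t\cdot\nabla u_t$ and $\mathrm{Lip}(u_t)\le\sqrt2\,\mathrm{Lip}(u)$. With $X_t=X+\sqrt tZ$, the law of $u_t(X_t)$ does not depend on $t$. The quantity to bound is therefore $2(e(0)-e(s))$, where $e(t)=\mathbb E[u_0(X)u_t(X_t)]$.

Let $m_t(x)=\mathbb E[u_0(X)\mid X_t=x]$. Then
$$e'(t)=\tfrac12\int m_t\,(\Delta u_t-\nabla V_t\cdot\nabla u_t)\,d\mu_t=-\tfrac12\int\nabla m_t\cdot\nabla u_t\,d\mu_t.$$
By Lemma B.1(ii), $|e'(t)|\le\mathrm{Lip}(u)^2$. $\square$

### C.3 The flows almost commute with transport

**Lemma C.3.** *For $q\in C_c^\infty$,*
$$\int\big|q\circ G_s^{-1}\circ T_s\circ F_s-q\circ T\big|^2d\mu\le\kappa^{5/2}s\,\mathrm{Lip}(q)^2 .$$

**Proof.** Every map $G_t^{-1}\circ T_t\circ F_t$ pushes $\mu$ to $\nu$. The left side thus equals $2(J(0)-J(s))$, where
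$$J(t)=\int f_t\cdot(q_t\circ T_t)\,d\mu_t,\qquad f_t=q\circ T\circ F_t^{-1},\qquad q_t=q\circ G_t^{-1}.$$
In this proof the constants in $O(\cdot)$ may depend on $d,\mu,\nu$ and on the test functions. They do not enter the final bound.

*Difference quotients.* For $\eta>0$ with $t+\eta\le s$, put
$$F=F_{t+\eta}\circ F_t^{-1},\qquad G=G_{t+\eta}\circ G_t^{-1},\qquad S_\eta=G^{-1}\circ T_{t+\eta}\circ F.$$
Then $S_\eta$ pushes $\mu_t$ to $\nu_t$, and $J(t+\eta)=\int f_t\cdot(q_t\circ S_\eta)\,d\mu_t$. Write
$$S_\eta-T_t=(T_{t+\eta}-T_t)+(T_{t+\eta}\circ F-T_{t+\eta})+(G^{-1}-\mathrm{id})\circ T_{t+\eta}\circ F.\tag{6}$$
The maps $F^{\pm1}$ and $G^{\pm1}$ move a point $x$ by $O(\eta(1+|x|))$, so the marginals move by $O(\eta)$ in $W_2$. Using Lemma B.2 for the first term, all three terms of (6) are $O(\eta)$ in $L^2(\mu_t)$, uniformly in $t$. Hence $J$ is Lipschitz.

Fix $t\in(0,s)$ at which $J$ is differentiable. Let $\xi$ be a weak limit of $(S_\eta-T_t)/\eta$ in $L^2(\mu_t)$ along a sequence $\eta\to0$. We regard $\xi$ as a 1-form and use the metric $g$ given by $A=\nabla T_t$.

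*The divergence of $\xi$.* For $u\in C_c^\infty$ we have $\int(u\circ S_\eta-u\circ T_t)\,d\mu_t=0$. A Taylor expansion, whose remainder has integral $O(\eta^2)$, gives
$$0=\int(\nabla u\circ T_t)\cdot\xi\,d\mu_t=\int\langle\mathrm d(u\circ T_t),\xi\rangle_g\,d\mu_t.$$
Since $T_t$ is a smooth diffeomorphism, $u\circ T_t$ ranges over all of $C_c^\infty$. The same expansion gives
$$J'(t)=\int f_t\,\langle\mathrm d(q_t\circ T_t),\xi\rangle_g\,d\mu_t.\tag{7}$$

*The exterior derivative of $\xi$.* The maps $T_{t+\eta}$ are uniformly Lipschitz and converge to $T_t$ in $L^2(\mu_t)$, hence locally uniformly. Divide (6) by $\eta$. The first term is a gradient. The third converges locally uniformly to $-\frac12\nabla W_t\circ T_t$. For the second, take $\theta\in C_c^\infty$ and change variables:
$$\int\theta\,\frac{T_{t+\eta}\circ F-T_{t+\eta}}\eta\,dx=\int T_{t+\eta}\,\frac{(\theta\circ F^{-1})\det\nabla F^{-1}-\theta}\eta\,dx\ \longrightarrow\ -\tfrac12\int T_t\,\mathrm{div}(\theta\nabla V_t)\,dx.$$
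The limit equals $\frac12\int\theta\,A\nabla V_t\,dx$. Consequently $\xi-\beta$ is a distributional limit of gradients, where
$$\beta=\tfrac12\big(A\nabla V_t-\nabla W_t\circ T_t\big).$$
Thus $\mathrm d\xi=\mathrm d\beta$. In $\partial_i\beta_j-\partial_j\beta_i$, the derivatives of $A$ cancel because $A$ is a Hessian. What remains is a commutator:
$$\mathrm d\xi=\tfrac12(HA-AH),\qquad H=\nabla^2V_t+\nabla^2W_t\circ T_t .$$

*Conclusion.* Let $a=1/(1+t)$ and $b=\kappa/(1+\kappa t)\le\kappa a$. The commutator is unchanged if $H$ is replaced by $H-(a+b)I$, whose operator norm is at most $b-a$. Since $\|A^{\pm1/2}\|_{\rm op}\le\kappa^{1/4}$,
$$\|\mathrm d\xi\|_g\le\sqrt\kappa\,(b-a)\le\kappa^{3/2}a.$$
Moreover,
$$|\mathrm df_t|_g\le\kappa^{3/4}\,\mathrm{Lip}(q),\qquad|\mathrm d(q_t\circ T_t)|_g=|A^{1/2}(\nabla q_t\circ T_t)|\le\kappa^{1/4}\,\mathrm{Lip}(q).$$
Lemma C.1 applied to (7) yields $|J'(t)|\le\frac12\kappa^{5/2}\,\mathrm{Lip}(q)^2$. Integrating over $[0,s]$ ends the proof. $\square$

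### C.4 End of the proof

Consider the four random variables
$$h(T_s(X+\sqrt sZ)),\qquad h(T_s(F_s(X))),\qquad h(G_s(T(X))),\qquad h(T(X)+\sqrt sZ').$$
Their consecutive distances in $L^2$ are at most:

- $\sqrt{2\kappa s}$, by Lemma C.2 with $u=h\circ T_s$;
- $\sqrt{2\kappa^{5/2}s}$, by Lemma C.3 with $q=h\circ G_s$;
- $\sqrt{2s}$, by Lemma C.2 for $\nu$ with $u=h$.

The sum is at most $3\sqrt{2\kappa^{5/2}s}$, which proves Theorem 3.2. $\square$

## D Proof of Proposition 4.1

Take the first sample point as the origin. Two independent points of $\rho$ are at mean squared distance at most $2d$. By Markov's inequality, with probability at least $1-\eta/2$ the measure $\rho$ then belongs to
$$\mathcal C_R=\Big\{\rho\in\mathcal C:\int|x|^2d\rho\le R^2\Big\},\qquad R^2=4d/\eta .$$
We will partition $\mathcal C_R$ into cells on which $\rho_s$ is almost constant. Call a positive quantity *moderate* if it is at most $e^{C\ell}$.

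*Step 1: covering the scores at one noise level.* Fix $t\ge s$, a reference measure $\rho^\circ\in\mathcal C_R$, and $\zeta\in(0,1)$ with $1/\zeta$ moderate. Let $m=\lceil C\ell\rceil$, $k=\lceil4m^2/s\rceil$ and $\theta=(1+t)/k$. In this step all norms are in $L^2(\rho^\circ_t)$.

Apply Lemma B.3 to each component of a map $M:\mathbb R^d\to\mathbb R^d$, then to each component of its successive derivatives. This gives
$$\|M\|^2\le|\bar\Lambda M|^2+\theta^m\|\nabla^mM\|^2,\qquad\bar\Lambda M=\big(\theta^{j/2}\Lambda\nabla^jM\big)_{0\le j<m}.$$
The linear map $\bar\Lambda$ takes values in dimension at most $(d+1)^{k+m}$.

Let $M_t$ be the conditional mean associated with some $\rho\in\mathcal C_R$. For $1\le j\le m$, Lemma B.1(iii) gives
$$\theta^j\|\nabla^jM_t\|^2\le d\,\big(j^2/(kt)\big)^j\le d\,4^{-j}.$$
Also $\|M_t\|\le3R$. Indeed $M_t$ is 1-Lipschitz, its norm in $L^2(\rho_t)$ is at most $R$, and $W_2(\rho_t,\rho_t^\circ)\le2R$. Hence $|\bar\Lambda M_t|\le4R$, and for two measures $\rho,\rho'\in\mathcal C_R$,
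$$\|M_t-M_t'\|^2\le|\bar\Lambda M_t-\bar\Lambda M'_t|^2+4d\,4^{-m}.$$
Divide the ball of radius $4R$ into pieces of diameter at most $s\zeta/2$. This splits $\mathcal C_R$ into at most $\exp(C\ell(d+1)^{k+m})$ parts. By Lemma B.1(i), within each part
$$\|\nabla V_t-\nabla V'_t\|_{L^2(\rho_t^\circ)}\le\zeta.\tag{8}$$

*Step 2: regularity in space and time.* Let $\tau\ge2$ be moderate. For $\rho,\rho'\in\mathcal C_R$, put $I_t=\|\nabla V_t-\nabla V_t'\|_{L^2(\rho_t)}$. By Lemma B.1(i), the field $\nabla V_t-\nabla V_t'$ has Lipschitz constant at most
$$\lambda(t)=\frac\kappa{(1+\kappa t)(1+t)}.$$
The function $(1+t)\lambda(t)^2$ is decreasing, and its integral over $(0,\infty)$ is at most $\kappa$.

The heat equation gives $\partial_t\nabla V_t=\frac12\nabla\Delta V_t-\nabla^2V_t\,\nabla V_t$. On $[s,\tau]$ we have $|\nabla\Delta V_t|\le2d/s^2$ by Lemma B.1(iii). Since $\int\nabla V_t\,d\rho_t=0$, we also have $|\nabla V_t(u)|\le\kappa(|u|+R+\sqrt{d\tau})$. Together with $W_2(\rho_t,\rho_{t'})\le\sqrt{d|t-t'|}$, these bounds give a moderate $B$ such that
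$$|I_t-I_{t'}|\le B\sqrt{|t-t'|}\qquad\text{for }t,t'\in[s,\tau].\tag{9}$$

*Step 3: descending through the noise levels.* Let $w=(\tau-s)/J$ and $t_j=\tau-jw$ for $0\le j\le J$. We build successive partitions of $\mathcal C_R$, starting with the trivial one. Let $\delta_j$ be the supremum of $\mathrm{KL}(\rho_{t_j}\|\rho'_{t_j})$ over pairs in a common cell of the $j$-th partition. Convexity of the divergence gives $\mathrm{KL}(\rho_\tau\|\rho'_\tau)\le W_2^2(\rho,\rho')/(2\tau)$, so $\delta_0\le2R^2/\tau$.

To pass from $j$ to $j+1$, choose $\rho^\circ$ in each cell and split that cell by Step 1 at time $t_j$. Let $\rho,\rho'$ lie in a common new cell. By (8) and Talagrand's inequality (F2),
$$I_{t_j}\le\zeta+\lambda(t_j)\,W_2(\rho_{t_j},\rho_{t_j}^\circ)\le\zeta+\lambda(t_j)\sqrt{2(1+t_j)\delta_j}.$$
Integrating (F5) over $[t_{j+1},t_j]$ and using (9),
$$\delta_{j+1}\le\big(1+3w(1+t_j)\lambda(t_j)^2\big)\delta_j+\tfrac32w(\zeta^2+B^2w).$$
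Since $\sum_{j<J}w(1+t_j)\lambda(t_j)^2\le\kappa$, we obtain
$$\delta_J\le e^{3\kappa}\Big(\frac{2R^2}\tau+\tfrac32\tau(\zeta^2+B^2w)\Big).$$
Let $\delta=c(\eta/R)^4$. Choose $\tau$, then $1/\zeta$ and $J$, all moderate, so that $\delta_J\le\delta^2$. The logarithm of the number of cells is at most
$$CJ\ell\,(d+1)^{k+m}\le\exp\big(Cs^{-1}\ell^2\log(d+1)\big).$$

*Step 4: selection.* Keep one representative per cell. By Pinsker's inequality, the smoothed version of one of them is within total variation $\delta$ of $\rho_s$. Add Gaussian noise to the remaining data and apply (F6). With probability at least $1-\eta/2$, the selected measure satisfies $\mathrm{TV}(\hat\rho_s,\rho_s)\le4\delta$.

Both measures have fourth moment at most $CR^4$, by the Poincaré inequality applied to $|x|^2$. A maximal coupling and Cauchy–Schwarz give $W_2^2(\hat\rho_s,\rho_s)\le CR^2\sqrt\delta\le\eta^2$. $\square$

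## E Proofs of the bounds on the target error

**Proof of Theorem 3.3.** Apply Proposition 4.1 to $\mu$ and $\nu$ with $\eta=\varepsilon/(4\kappa)$. Then $\ell\le C\kappa\log(d/\varepsilon)$, so $N(\varepsilon)$ points suffice. With probability at least $1-2\eta$, Lemma B.2 gives
$$\|\hat T-T_s\|_{L^2(\mu_s)}\le2\kappa\eta=\varepsilon/2.$$
Theorem 3.2 contributes $\sqrt{18\kappa^{5/2}s}=\varepsilon/2$. The triangle inequality concludes. $\square$

**Proof of Theorem 3.1.** Let $\alpha=\varepsilon/7$. Construct $\hat T$ as above with accuracy $\alpha/L$, and condition on the success of this construction. In particular $L\sqrt s\le\alpha$ and $2L\,W_2(\hat\nu_s,\nu_s)\le\alpha$. For $(X,y)\sim\mathcal P_S$, define
$$\mathcal R(h)=\mathbb E\,\mathcal L\big(y,h(T(X)+\sqrt sZ')\big),\qquad\hat{\mathcal R}(h)=\mathbb E\,\mathcal L\big(y,h(\hat T(X+\sqrt sZ))\big).$$
By Theorem 3.3, $|\mathcal R-\hat{\mathcal R}|\le\alpha$ on $\mathcal H_L$.

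Apply Lemma B.3 to $\hat\nu_s$ with $k=\lceil16L^2/\alpha^2\rceil$. For $h,h'\in\mathcal H_L$ it gives
$$\|h-h'\|^2_{L^2(\hat\nu_s)}\le|\Lambda h-\Lambda h'|^2+\alpha^2/2.$$
So $\mathcal H_L$ has an $\alpha$-net $\mathcal G\subset\mathcal H_L$ with $\log|\mathcal G|\le(d+1)^k\log(C/\alpha)$. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$ the average loss in (3) is within $\alpha$ of $\hat{\mathcal R}$ on all of $\mathcal G$. On this event,
$$\mathcal R(\hat h)\le\min_{\mathcal G}\mathcal R+4\alpha.$$

Now fix $f\in\mathcal H_L$ and set $h_f(u)=\mathbb E[f(T(X))\mid T(X)+\sqrt sZ'=u]$. By Lemma B.1(ii), $h_f\in\mathcal H_L$ and $\mathcal R(h_f)\le\mathrm{err}_T(f)+\alpha$. Choose $h'\in\mathcal G$ within $\alpha$ of $h_f$ in $L^2(\hat\nu_s)$. Since $h'-h_f$ is $2L$-Lipschitz, its norm in $L^2(\nu_s)$ is at most $2\alpha$. By convexity of the loss,
$$\mathrm{err}_T(\hat f)\le\mathcal R(\hat h)\le\mathcal R(h')+4\alpha\le\mathrm{err}_T(f)+7\alpha.\qquad\square$$

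**Proof of Corollary 3.4.** Apply Theorem 3.3 with accuracy $\varepsilon'=c\,\varepsilon^{3/2}/\sqrt\kappa$, and let $\hat U=\hat T(X+\sqrt sZ)$. For every unit vector $v$,
$$\|\langle v,\hat U-T(X)\rangle\|_{L^2}\le\varepsilon'+\sqrt s\le2\varepsilon'.$$
By (F2), the density of $\langle v,T(X)\rangle$ is at most $\sqrt\kappa$. So for every $r>0$, a given halfspace separates $\hat U$ from $T(X)$ with probability at most $2\sqrt\kappa\,r+4\varepsilon'^2/r^2$. With $r=\varepsilon/(16\sqrt\kappa)$ and $c$ small, this is at most $\varepsilon/4$.

Return a halfspace that minimizes the empirical error on the pairs $(\hat U_i,y_i)$. By the Vapnik–Chervonenkis bound, with probability at least $1-\varepsilon/2$ all empirical errors are within $\varepsilon/4$ of their means. They are then within $\varepsilon/2$ of the target errors. $\square$

## F Proof of Proposition 5.1

**Lemma F.1.** *For $m\ge C$ and $r=c/\sqrt m$, there are finitely many sets $E_j\subset\mathbb R^m$ with $\gamma_m(\bigcup_jE_j)\ge c$, whose $r$-neighborhoods $D_j$ are disjoint and satisfy $\gamma_m(D_j)\le3e^{-m/7}$.*

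**Proof.** Let $v(\theta)$ be the normalized measure of a spherical cap of angular radius $\theta$. By (F7), $v(1)\le e^{-m/7}$. The inequality $\sin(\lambda\theta)\le\lambda\sin\theta$, with $\lambda=1+1/m$ and $\theta\in[0,1]$, gives $v(\lambda)\le\lambda^{m-1}v(1)\le3v(1)$.

Draw $\lfloor1/(6v(1))\rfloor$ independent uniform directions $u_j$. Let $E_j$ consist of the points of norm at least $\sqrt m/2$ whose angle with $u_j$ is at most $1$ and whose angle with every other $u_k$ is at least $1+1/m$. A given point meets the last condition with probability at least $1/2$. Hence $\mathbb E\,\gamma_m(\bigcup_jE_j)\ge c$, and we fix directions achieving this bound.

Moving a point of $E_j$ by at most $r$ turns its direction by at most $1/(3m)$. So the sets $D_j$ are disjoint, and $\gamma_m(D_j)\le v(1+1/m)$. $\square$

Take $m=\lceil C\log n\rceil$, so that $n\gamma_m(D_j)\le1/2$. Since $n\le e^{cd}$, we have $m+1\le d$. Below, the $\sigma_j$ are independent uniform signs, and we bound the average risk over them.

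**Proof of (a).** Let $\mu=\nu=\gamma_d$, and let $x'$ denote the first $m$ coordinates of $x$. Label $x$ by
$$f_\sigma(x)=\tfrac12+\sum_j\sigma_j\big(r-\mathrm{dist}(x',E_j)\big)_+ .$$
This function belongs to $\mathcal H_1$. With probability at least $1/2$, no labeled point has $x'\in D_j$. On that event $\sigma_j$ remains uniform given the data, so the conditional expected loss is at least $r$ wherever $x'\in E_j$. The average risk is therefore at least $\frac r2\sum_j\gamma_m(E_j)\ge c/\sqrt{\log n}$. $\square$

**Proof of (b).** Regularize $\mathrm{dist}(\cdot,E_j)$ by (F7) and compose the result with a cutoff. This gives smooth functions $b_j:\mathbb R^m\to[0,1]$, equal to 1 on $E_j$ and supported in $D_j$, with
$$|\nabla b_j|\le C/r,\qquad\|\nabla^2b_j\|_{\rm op}\le C/r^2.$$
On $\mathbb R^{m+1}$ put $\psi_j(x_0,x')=b_j(x')\sin x_0$. Let
$$\rho^\sigma=\Big(1+a\sum_j\sigma_j\psi_j\Big)\gamma_{m+1},\qquad a=c'r^2 .$$
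For small $c'$, this is a probability measure whose potential has Hessian between $\frac23I$ and $\frac43I$. Its $x'$-marginal is $\gamma_m$.

Let $\mu=\gamma_d$, with constant labels. Let $\nu$ be a product of $\lfloor d/(m+1)\rfloor$ such measures, with independent signs, and of standard Gaussians in the remaining coordinates. After rescaling by $\sqrt{2/3}$, which only changes constants, both measures belong to $\mathcal C$ with $\kappa=2$.

Fix a block, and let $\tilde\rho$ be the marginal of $\tilde T_\#\mu$ on it. Every signed sum of the $\psi_j$ is $(C/r)$-Lipschitz, and $\int\psi_j\,d\rho^\sigma=a\sigma_j\int\psi_j^2\,d\gamma_{m+1}$. Therefore
$$W_2(\tilde\rho,\rho^\sigma)\ge c\,r\sum_j\Big|\int\psi_j\,d\tilde\rho-a\sigma_j\int\psi_j^2\,d\gamma_{m+1}\Big|.$$
With probability at least $1/2$, no target point has $x'\in D_j$ in this block, and then $\sigma_j$ remains uniform given the data. Since $\sum_j\int\psi_j^2\,d\gamma_{m+1}\ge c$, we get $\mathbb E\,W_2(\tilde\rho,\rho^\sigma)\ge cr^3$.

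Finally, $\int|\tilde T-T|^2d\mu$ is at least the sum over the blocks of $W_2^2(\tilde\rho,\rho^\sigma)$. Its average is thus at least $c\,(d/m)\,r^6\ge c\,d/\log^4n$. $\square$

## G Results used from the literature

**(F1)** [17, 18] If $\nabla^2V\preceq bI$ and $\nabla^2W\succeq aI$ on $\mathbb R^d$, with $a,b>0$, the Brenier map from $e^{-V}$ to $e^{-W}$ is $\sqrt{b/a}$-Lipschitz. If $V$ and $W$ are smooth, it is a smooth diffeomorphism.

**(F2)** [19, 20] Let $\rho=e^{-V}$ with $\nabla^2V\succeq aI$. Then
$$\mathrm{Var}_\rho(f)\le a^{-1}\int|\nabla f|^2d\rho,\qquad W_2^2(\rho',\rho)\le2a^{-1}\,\mathrm{KL}(\rho'\|\rho).$$
If also $\nabla^2V\preceq bI$, then $\mathrm{Cov}(\rho)\succeq b^{-1}I$ by the Cramér–Rao inequality. Marginals of log-concave measures are log-concave, and a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.

**(F3)** [21] On a Riemannian manifold with measure $e^{-\psi}\mathrm{vol}_g$, let $\mathcal B=\mathrm{Ric}+D^2\psi$ be the Bakry–Émery tensor and $D^*D=-\mathrm{tr}\,D^2+D_{\mathrm{grad}\,\psi}$. In an orthonormal frame, with $R_{ijij}$ the sectional curvature, a 2-form satisfies
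$$(\Box\Omega)_{ij}=(D^*D\Omega+\mathcal B\Omega+\Omega\mathcal B)_{ij}-\sum_{k,l}R_{ijkl}\Omega_{kl}.$$
This is the classical Weitzenböck formula when $\psi=0$. The weight adds to $\Box$ the Lie derivative along $\mathrm{grad}\,\psi$.

**(F4)** [11, Section 3 and Corollary 4.2] For the metric $g=\nabla^2\varphi$ and the measure $\mu$, in the notation of Lemma C.1,
$$R_{ijkl}=\tfrac14\sum_m\big(\Phi_{mil}\Phi_{mjk}-\Phi_{mik}\Phi_{mjl}\big),\qquad\mathcal B=P+\tfrac14\sum_m\Phi_m^2.$$

**(F5)** [22] For $\rho,\rho'\in\mathcal C$ and $t>0$,
$$\frac d{dt}\mathrm{KL}(\rho_t\|\rho_t')=-\frac12\int|\nabla V_t-\nabla V_t'|^2d\rho_t.$$

**(F6)** [23, Chapter 6] Given $M$ candidate densities and $n$ points from a density $\rho$, the minimum distance estimate selects a candidate. With probability at least $1-\eta$, its total variation distance to $\rho$ is at most three times that of the best candidate plus $C\sqrt{\log(2M/\eta)/n}$.

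**(F7)** [24, 25] For $t\in[0,1)$, the cap $\{x_1\ge t\}$ of the unit sphere of $\mathbb R^m$ has normalized measure at most $e^{-mt^2/2}$. For every 1-Lipschitz $f$ on $\mathbb R^m$ and $\lambda>0$, Lasry–Lions regularization followed by mollification gives a smooth 1-Lipschitz $f_\lambda$ with $|f_\lambda-f|\le C\lambda$ and $\|\nabla^2f_\lambda\|_{\rm op}\le C/\lambda$.
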